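\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EOP}{\hfill$\square$\par}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\emph{#1}}

\title{Minimax regret of two-level monotonic multistage\\ recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

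\begin{document}
\maketitle

\begin{abstract}
A multistage recommender system predicts whether a user who has reached one stage of a chain of $T$ actions on an item will reach a later one. For a nonnegative additive model with $K$ latent factors and $\Lambda$ features, Dai, Shen and Pan bounded the classification regret in terms of the parameter count $(\Lambda+T)K$. We improve this bound and determine the minimax regret. Suppose that the weights of the stage pairs sum to one, and let $W_*\in[1/T,1]$ be the largest total weight of the pairs spanning a common stage. Then the parameter count can be replaced by $(W_*\Lambda+1)K$, which for next-stage prediction is smaller by a factor of $T$. The method caps the number of negative predictions of a large-margin fit and then restores two-level monotonicity by linear programming. Under explicit conditions on the problem size and the weights, our upper and lower bounds agree up to constants for every low-noise exponent and any missing rate. We also prove that every method treating the stage pairs separately loses a polynomial factor in next-stage prediction, even if it uses an optimal binary classifier. Finally, under the original assumptions and for the original estimator, we give a bound in which $T$ appears only inside a logarithm.
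\end{abstract}

\section{Introduction}

In many recommender systems, feedback arrives along a monotonic chain: a user views an article, may then like it, and only then may follow it. Given that a user has reached stage $s$ on an item, the system must predict whether the user will reach a stage $t>s$. It is judged by a weighted sum of misclassification errors over the pairs $(s,t)$. Its predictions should also agree with one another, in that a negative prediction for $(s,t)$ should remain negative when $t$ increases or $s$ decreases. This requirement is called two-level monotonicity.

One feature of a chain drives all our results: \emph{a user leaves it only once}. A single observation may contribute a label to every pair $(s,t)$, but the negative labels all belong to pairs spanning the stage at which the user left. It turns out that the cost of learning the user and item effects is therefore governed by the largest weight $W_*$ spanning one stage, rather than by the total weight $W$. The ratio $T_w=W/W_*$ plays the role of an effective number of stages.

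\subsection{Literature review and our contributions}

Recommendation on monotonic chains was studied by \citet{wan}. \citet{dsp} introduced two-level monotonicity, a nonnegative additive factor model that enforces it, and a regularized large-margin estimator. With $n$ users, $m$ items and $W=1$, their Theorem~1 bounds the regret by
\begin{equation}\label{eq:old}
\Big\{\frac{(\Lambda+T)K}{nm}\times(\text{a logarithmic factor})\Big\}^{\alpha/(2-\min(1,\mu))},
\end{equation}
where $\alpha$ and $\mu$ are the exponents of a conversion assumption and a variance assumption. They give no lower bound for the multistage problem, and they compare methods by counting parameters. We know of no later improvement of \eqref{eq:old} for this model.

Much more is known for a single stage. Fast rates under low noise are due to \citet{tsy} and \citet{mn}; see \citet{zh} for refinements under bounded noise and \citet{acl} for low-rank classification. \citet{hwx} recently obtained the optimal rate for VC classes under Tsybakov noise, with no logarithm. For sequences of predictions, bounds free of the horizon are known in imitation learning \citep{fbm} and in learning from chains of thought \citep{hmm,li}. These rely on noiseless labels or on a model for the conditional probabilities. Here the labels are noisy and only the Bayes signs are modeled.

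Our contributions are as follows.
\begin{itemize}
\item For every array of weights and under the low-noise condition, we replace $(\Lambda+T)K$ in \eqref{eq:old} by $(\Lambda/T_w+1)K$, using rules that are two-level monotonic (Theorems~\ref{thm:upper} and~\ref{thm:ew}). For finite noise exponents the leading term has no logarithm.
\item We prove matching lower bounds, including the logarithm under bounded noise (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\item We show that no single-stage method, applied pair by pair, achieves this rate when $\Lambda$ and $T_w$ are large. It loses a power of $\min(\Lambda,T_w)$ (Theorem~\ref{thm:lower}(c)).
\item Under the assumptions of \citet{dsp}, and for their estimator with a general surrogate loss, we give a bound with no polynomial dependence on $T$ (Theorem~\ref{thm:same}).
\end{itemize}

Several tools are borrowed. Splitting a sum by a fractional coloring goes back to \citet{janson}; see \citet{sw} for multi-task learning. In those works each color class consists of independent variables. Here all labels of a user--item pair may be dependent, and we color the overlap graph of the stage pairs instead. Removing the logarithm by summing over dyadic noise levels is the idea of \citet{hwx}. We also use offset symmetrization \citep{lrs,zh}, exponential weights \citep{lw}, and a lower-bound construction in the spirit of the rich classes of \citet{mn}.

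\section{Multistage classification on a monotonic chain}

Call a user--item pair $\omega=(i,j)$ a \emph{cell}. Its outcome is a nonincreasing sequence $1=Y^0_\omega\ge Y^1_\omega\ge\dots\ge Y^T_\omega$ in $\{\pm1\}$, which is observed if $\Delta_\omega=1$ and missing if $\Delta_\omega=0$. Put $\pi_\omega=\Pb(\Delta_\omega=1)$. As in \citet{dsp}, we condition on the covariates and assume that different cells are independent. Missingness may depend on the cell and on its outcome.

Let $\bm u_i\in[0,1]^{\Lambda_1}$ and $\bm v_j\in[0,1]^{\Lambda_2}$ collect the numerical covariates and the one-hot codes of the categorical covariates, and let $\Lambda=\Lambda_1+\Lambda_2$. Identify a stage pair $0\le s<t\le T$ with the interval $I=(s,t]=\{s+1,\dots,t\}$, and call $z=(\omega,I)$ a \emph{point}. The model $\cF$ of \citet{dsp} consists of the functions
\begin{equation}\label{eq:model}
f_z=\Big\langle \bm A\bm u_i\circ\bm B\bm v_j,\ \bm 1-\sum_{r\in I}\bm q_r\Big\rangle,\qquad
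\bm A\in\mathbb R_+^{K\times\Lambda_1},\ \bm B\in\mathbb R_+^{K\times\Lambda_2},\ \bm q_r\in\mathbb R_+^K,
\end{equation}
where $\circ$ is the entrywise product.

For $z=(\omega,(s,t])$, put $O_z=\Delta_\omega\ind(Y^s_\omega=1)$ and $Y_z=Y^t_\omega$. We say that $z$ is \emph{visited} if $O_z=1$. Let
\[
\rho_z=\E O_z,\qquad \eta_z=\Pb(Y_z=1\mid O_z=1),\qquad \gamma_z=|2\eta_z-1|,
\]
with $\eta_z=1$ if $\rho_z=0$. Weights $w_I\ge0$, not all zero, are given, and $w_z=w_I$. A \emph{rule} assigns to each point a prediction $\phi_z\in\{\pm1\}$, to be used when $Y^s_\omega=1$. Values $\phi_z\in[-1,1]$ represent randomized rules. The empirical and population errors are
\[
\hat e(\phi)=\frac1{nm}\sum_z w_zO_z\frac{1-Y_z\phi_z}{2},\qquad e(\phi)=\E\,\hat e(\phi).
\]
A function $f$ is evaluated through the rule $\sign f$, with $\sign0=1$. As in the earlier theorem, we assume throughout that $\cF$ contains a Bayes function $\bar f$. This means that $\bar\phi=\sign\bar f$ satisfies $\rho_z(2\eta_z-1)\bar\phi_z\ge0$ for all $z$. The regret of a rule is then
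\begin{equation}\label{eq:regret}
\cR(\phi)=e(\phi)-e(\bar\phi)=\frac1{nm}\sum_z w_z\rho_z\gamma_z\frac{|\phi_z-\bar\phi_z|}{2}.
\end{equation}

\subsection{Two-level monotonicity}

A rule is \emph{two-level monotonic} if $\phi_{(\omega,I)}\ge\phi_{(\omega,I')}$ whenever $I\subset I'$. This combines the forward and backward conditions of \citet{dsp}, and it holds for $\sign f$ whenever $f\in\cF$. Our first lemma shows that any rule can be made monotonic without knowledge of the distribution. It is a complete-class argument, and it serves the same purpose as rearrangement does in \citet{cfg}.

\begin{lemma}[Restoring monotonicity]\label{lem:mono}
For every randomized rule $\phi$ there is a two-level monotonic randomized rule $\phi'$ whose weighted loss is at most that of $\phi$, in every cell and for each of the $T+1$ outcomes. The rule $\sign\phi'$ is two-level monotonic, and $\cR(\sign\phi')\le2\cR(\phi)$ under every distribution.
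\end{lemma}

\subsection{The effective number of stages}

Define
\[
W=\sum_Iw_I,\qquad W_*=\max_{1\le r\le T}\sum_{I\ni r}w_I,\qquad T_w=\frac W{W_*}\in[1,T],\qquad \tau=\lceil T_w\rceil .
\]
A \emph{layer} is a nonempty family of pairwise disjoint intervals. Within a layer, a user meets the intervals one after another and stops at the first negative label.

\begin{lemma}[Layer decomposition]\label{lem:layer}
There are layers $M$, each with at most $\tau$ intervals, and numbers $\beta_M>0$ such that
\[
\sum_{M\ni I}\beta_M=w_I\ \text{ for all } I,\qquad \sum_M\beta_M\le2W_* .
\]
\end{lemma}

Fix such a decomposition, and let $\mathcal Z_M$ be the set of points whose interval is in $M$. Given a rule $\phi^M$ on each $\mathcal Z_M$, their \emph{mixture} is $\phi_{(\omega,I)}=w_I^{-1}\sum_{M\ni I}\beta_M\phi^M_{(\omega,I)}$, with arbitrary values where $w_I=0$. By \eqref{eq:regret},
\begin{equation}\label{eq:mix}
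nm\,\cR(\phi)=\sum_M\beta_MR_M(\phi^M),\qquad
R_M(\phi^M)=\sum_{z\in\mathcal Z_M}\rho_z\gamma_z\frac{|\phi^M_z-\bar\phi_z|}2 .
\end{equation}

\subsection{Connection with existing frameworks}\label{sec:conn}

\noindent\textbf{Large-margin fit.} The estimator of \citet{dsp} is a global minimizer over $\cF$ of
\begin{equation}\label{eq:fit}
\frac1{nm}\sum_zw_zO_zV(Y_zf_z)+\lambda J(f).
\end{equation}
Here $V$ is a surrogate loss and $J$ is the sum of squares of the parameters; we take their three tuning parameters equal. Our main theorem uses only the property
\begin{equation}\label{eq:erm}
\hat f\in\cF,\qquad \hat e(\hat f)\le\hat e(\bar f)+\delta
\end{equation}
for a constant $\delta\ge0$. A minimizer of $\hat e$ satisfies it with $\delta=0$.

So does the minimizer of \eqref{eq:fit} with the $\psi$-loss $V(u)=\min\{1,(1-u)_+\}$ \citep{psi}, with $\delta=\lambda J(\bar f)$, provided that $|\bar f_z|\ge1$ wherever $w_z\rho_z>0$. Indeed, this loss dominates the zero-one loss and equals it at $\bar f$. The proviso can be met by rescaling $\bm A$ whenever $\bar f$ is nonzero at these points. That is automatic in \citet{dsp}, where a zero score counts as an error.

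\head{Pairwise methods.} We call an estimator \emph{pairwise} if its predictions for each weighted interval $(s,t]$ depend only on the covariates and on $(\Delta_\omega,\Delta_\omega Y^s_\omega,\Delta_\omega Y^t_\omega)_\omega$. This covers the ``standard'' method of \citet{dsp} with any binary classifier. It also covers their ``ordinal'' method when each $s$ has at most one weighted $t$, as in next-stage prediction.

\section{Computation}

The main procedure adds two steps to the fit. It has one integer parameter $k\ge1$.

\head{Algorithm 1 (Capped multistage classifier)}

\noindent\textbf{Step 1} (Fit). Compute $\hat f$ satisfying \eqref{eq:erm}.

\noindent\textbf{Step 2} (Cap). For each cell and each layer $M$, read $\sign\hat f$ along $M$ in stage order. Keep the first $k$ negative predictions and change all later ones to $+1$. Call the result $\phi^M$.

\noindent\textbf{Step 3} (Restore monotonicity). Form the mixture $\phi$ of the $\phi^M$, keeping $\sign\hat f$ where $w_I=0$. Find $\phi'$ as in Lemma~\ref{lem:mono}, taking $\phi'=\phi$ if $\phi$ is already monotonic. Return $\hat\phi=\sign\phi'$.

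\medskip
In each cell, Step 3 is a linear feasibility problem with $O(T^2)$ variables and constraints. If $k\ge\tau$, then Steps 2 and 3 change nothing and $\hat\phi=\sign\hat f$. Step 1 is nonconvex, as in the earlier work, and we make no claim about its running time.

The cap addresses an asymmetry between the two kinds of error. In one cell and one layer, at most one positive prediction can turn out wrong, whereas every negative prediction can. Moreover, a user rarely passes $k$ intervals on which the Bayes rule is negative, so little is lost by predicting $+1$ thereafter.

Under bounded noise, the following variant saves a logarithmic factor. It has a parameter $\theta>0$, and we use it only to identify the minimax rate. Let $\Omega=\{\omega:\Delta_\omega=1\}$ and fix an order of the cells.

\head{Algorithm 2 (Exponential weights)}

\noindent\textbf{Step 1} (Average). For each layer $M$ and each $z=(\omega,I)\in\mathcal Z_M$, list the distinct restrictions $\varphi$ of the rules $\sign f$, $f\in\cF$, to $(\Omega\cup\{\omega\})\times M$. Let $m_z(\varphi)$ be the number of errors of $\varphi$ at visited points of earlier cells, plus the number of its negative predictions before $z$ in cell $\omega$. Let $\phi^M_z$ be the average of $\varphi_z$ with weights proportional to $\exp\{-\theta m_z(\varphi)\}$.

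\noindent\textbf{Step 2} (Restore monotonicity). Apply Lemma~\ref{lem:mono} to the mixture of the $\phi^M$, and return $\hat\phi=\sign\phi'$.

\section{Theory}

Let $N\ge\sum_\omega\pi_\omega$ be an upper bound on the expected number of observed cells. We use the low-noise condition in the following form.

\head{Assumption L (Low noise).} There are $\kappa\in[0,\infty]$ and $h_0\in(0,1/2]$ such that
\[
\sum_zw_z\rho_z\ind(\gamma_z<h)\le4W_*N\,(h/h_0)^\kappa\qquad\text{for }0<h\le h_0 .
\]
For $\kappa=\infty$ this means that $\gamma_z\ge h_0$ whenever $w_z\rho_z>0$.

\medskip
With $\kappa=0$ the assumption always holds. To see this, note that $\gamma_z<1/2$ implies $\rho_z\le4\rho_z(1-\eta_z)$. Also $\sum_zw_z\rho_z(1-\eta_z)\le W_*N$, because the visited intervals with negative label in a cell share a stage.

For $D>0$, write $x=N/D$ and $y=xh_0^2$, and define the rate
\begin{equation}\label{eq:psi}
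\Psi(D)=\frac{W_*D}{nm\,h_0}\times
\begin{cases}
y^{1/(\kappa+2)},&\kappa<\infty,\\
\log(\ee+y),&\kappa=\infty.
\end{cases}
\end{equation}
Except in Theorem~\ref{thm:same} and its proof, $C$ and $c$ denote positive constants that depend at most on $\kappa$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption L holds, $(\Lambda+T_w)K\le D\le N$ and $k\ge\min\{\tau,32\log x\}$. The output of Algorithm 1 is two-level monotonic and satisfies
\begin{equation}\label{eq:main}
\cR(\hat\phi)\le C\Big\{\Psi(D)+\frac{W_*D}{nm}\,k\log(\ee x\tau)+\delta\Big\},
\end{equation}
both in expectation and with probability at least $1-\ee^{-D}$.
\end{theorem}

The algorithm needs neither $\kappa$ nor $h_0$, and the choice $k=\min\{\tau,\lceil32\log(\ee nm)\rceil\}$ is admissible for all $N\le nm$.

To compare with \eqref{eq:old}, let $W=1$, $N=nm$ and $0<\kappa<\infty$. Assume the low-noise condition in its usual scaling, $(nm)^{-1}\sum_zw_z\rho_z\ind(\gamma_z<h)\le c_0h^\kappa$, where we may take $c_0\ge2^{\kappa+2}$. For the $\psi$-loss this gives the standard exponents $\alpha=1$ and $\mu=\kappa/(\kappa+1)$ in \eqref{eq:old}. It also gives Assumption L with $h_0^\kappa=4/(c_0T_w)$. Up to constants depending on $c_0$ and $\kappa$, the earlier rate and $\Psi((\Lambda+T_w)K)$ are then
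\[
\Big\{\frac{(\Lambda+T)K}{nm}\log(\cdots)\Big\}^{\frac{\kappa+1}{\kappa+2}}
\qquad\text{and}\qquad
\Big\{\frac{(\Lambda/T_w+1)K}{nm}\Big\}^{\frac{\kappa+1}{\kappa+2}} .
\]

The cap cannot be omitted from Theorem~\ref{thm:upper}. Take $w_{(s,t]}=\ind(t=s+1)$, $K=2$, $n=m\ge\max(T,2)$, identifiers as the only covariates, $\pi_\omega=1/m$, and all labels equal to $+1$. Let $\bm q_r=(0,2)$. Give every item the latent vector $(1,1)$, every user with an observation the vector $(1,0)$, and all other users the vector $(0,1)$. This fit has no training error, but its expected regret is $(1-1/m)^mT/m\ge T/(4m)$. After capping with $k=1$, Theorem~\ref{thm:upper} with $N=D=6n$ bounds the regret by $C\log(\ee T)/m$.

For $\kappa=\infty$ and fixed $h_0$, the second term of \eqref{eq:main} can exceed the first by a factor of order $k$. Algorithm 2 avoids this factor.

\begin{theorem}\label{thm:ew}
Suppose that Assumption L holds with $\kappa=\infty$ and that $(\Lambda+T_w)K\le D\le N$. The output of Algorithm 2 with $\theta=h_0/2$ is two-level monotonic and satisfies
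\[
\E\cR(\hat\phi)\le C\,\frac{W_*D}{nm\,h_0}\log(\ee x\tau).
\]
\end{theorem}

We turn to lower bounds. Fix $n,m,T,w,K,\Lambda,N,\kappa$ and $h_0$. Let $\mathcal P$ be the set of all covariate designs with at most $\Lambda$ features, together with distributions for which $\cF$ contains a Bayes function, $\sum_\omega\pi_\omega\le N$, and Assumption L holds. Estimators know the design, and they may be randomized and need not be monotonic.

Let $G_w$ be the smallest number of stages that together meet intervals of total weight at least $W/2$. Two of the bounds below require
\begin{equation}\label{eq:spread}
G_w\le2T_w\,y^{\min(\kappa,1)/4}.
\end{equation}
This holds for all $y\ge1$ for the weights in Table~\ref{tab}. In its first two rows $G_w=1$, and in its last two rows the multiples of $t-s$ meet every weighted interval. Since $G_w\le T$, the condition also holds for arbitrary weights when $\kappa>0$ and $y$ is large enough.

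\begin{theorem}\label{thm:lower}
Let $3\le K\le\Lambda/2$ and $N\le nm$. In each case below, assume that $y=Nh_0^2/D\ge1$, and put $Q=4$ if $\kappa<\infty$ and $Q=\lceil4\sqrt y\rceil$ if $\kappa=\infty$. Then
\[
\sup_{\mathcal P}\E\cR(\hat\phi)\ge c\,\Psi(D)
\]
\begin{itemize}
\item[(a)] for every estimator, with $D=\Lambda K$, if $n\ge\Lambda/2$ and $m\ge KQ/2$;
\item[(b)] for every estimator, with $D=T_wK$, if $n\ge G_w$, $m\ge KQ/2$ and \eqref{eq:spread} holds;
\item[(c)] for every pairwise estimator, with $D=\Lambda T_wK$, if $n\ge\Lambda/2$, $m\ge G_wKQ/2$ and \eqref{eq:spread} holds.
\end{itemize}
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor}
Assume the hypotheses of Theorem~\ref{thm:lower}(a) if $T_w\le\Lambda$, and those of Theorem~\ref{thm:lower}(b) otherwise. Let $D=(\Lambda+T_w)K$. Suppose that $N/D\ge T_w$, or that $\kappa<\infty$ and $N/D\ge\log^{\kappa+3}(\ee T_w)$. Then
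\[
c\,\Psi(D)\le\inf_{\hat\phi}\sup_{\mathcal P}\E\cR(\hat\phi)\le C\,\Psi(D),
\]
and the upper bound is attained by a two-level monotonic rule.
\end{corollary}

In particular, no condition on the weights is needed when there are no more stages than features. We do not claim sharpness when $T_w>\Lambda$ and \eqref{eq:spread} fails, or for smaller samples than those in the corollary.

Theorem~\ref{thm:lower}(c) quantifies the benefit of sharing information across stages. For $\kappa<\infty$, when that result and the corollary both apply, every pairwise method exceeds the minimax regret by a factor of at least $c\min(\Lambda,T_w)^{(\kappa+1)/(\kappa+2)}$. Table~\ref{tab} gives the comparison under bounded noise.

\begin{table}[ht]\centering
\begin{tabular}{@{}lccccc@{}}\toprule
Pairs with weight one & $W$ & $W_*$ & Bound \eqref{eq:old} & Pairwise, at least & Minimax\\\midrule
All pairs & $T^2$ & $T^2$ & $T^2(\Lambda+T)$ & $T^2\Lambda$ & $T^2\Lambda$\\
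Last stage, $t=T$ & $T$ & $T$ & $T(\Lambda+T)$ & $T\Lambda$ & $T\Lambda$\\
$t-s=H\le T/2$ & $T$ & $H$ & $T(\Lambda+T)$ & $T\Lambda$ & $H\Lambda+T$\\
Next stage, $t-s=1$ & $T$ & $1$ & $T(\Lambda+T)$ & $T\Lambda$ & $\Lambda+T$\\\bottomrule
\end{tabular}
\caption{Orders of magnitude for $\kappa=\infty$ and fixed $h_0$. The last three columns give the regret in units of $K/(nm)$, with one logarithmic factor omitted. Bound \eqref{eq:old} has been rescaled from total weight one to total weight $W$.}
\label{tab}
\end{table}

Finally, we return to general surrogate losses under the assumptions of \citet{dsp}, without Assumption L. Let $W=1$, and let $V\ge0$ be nonincreasing and $1$-Lipschitz, as are the hinge, logistic and $\psi$-losses. Let $B\ge1$ bound every $V(Y_z\bar f_z)$, and put
\[
L_\omega(f)=\sum_{z\text{ in cell }\omega}w_zO_z\min\{V(Y_zf_z),B\},\qquad
\cE(f)=\frac1{nm}\sum_\omega\E\{L_\omega(f)-L_\omega(\bar f)\}.
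\]

\head{Assumption A (Conversion).} If $f\in\cF$ and $\cE(f)\le r$ with $0<r\le B$, then $\cR(f)\le c_1r^\alpha$.

\head{Assumption B (Variance).} If $f\in\cF$ and $\cE(f)\le r$ with $r>0$, then
\[
(nm)^{-1}\sum_\omega\E\{L_\omega(f)-L_\omega(\bar f)\}^2\le c_2r^\mu,\qquad\text{where }0\le\mu\le2.
\]

\begin{theorem}\label{thm:same}
Suppose that Assumptions A and B hold. Put $\mu_1=\min(1,\mu)$, $\bar J=\max\{J(\bar f),1\}$ and $\ell=\log(\ee\,nm\Lambda TK\bar J)$. There are constants $C,c>0$, depending only on $B$ and $c_2$, with the following property. If
\[
C\Big\{\Big(\frac{\Lambda K\ell}{nm}\Big)^{1/(2-\mu_1)}+\Big(\frac K{nm}\Big)^{1/2}\Big\}\le\epsilon^2\le B
\]
and $\hat f$ minimizes \eqref{eq:fit} with $\lambda\bar J=\epsilon^2/2$, then
$\Pb\{\cR(\hat f)>c_1\epsilon^{2\alpha}\}\le C\exp\{-c\,nm\,\epsilon^{2(2-\mu_1)}\}$.
\end{theorem}

If the user and item identifiers are among the covariates, then $\Lambda\ge n+m\ge2\sqrt{nm}$ and the square-root term is dominated by the first term. Thus $(\Lambda+T)K$ in \eqref{eq:old} becomes $\Lambda K$, however many stages there are.

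\appendix
\section*{Technical Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:mono}.} Fix a cell. Let $\mathcal C$ be the compact convex set of monotonic arrays $(\phi'_I)$ with entries in $[-1,1]$, and let
\[
l(\phi,\bm Y)=\sum_{s<t}w_{(s,t]}\ind(Y^s=1)(1-Y^t\phi_{(s,t]})/2 .
\]
Let $P$ be a law giving positive mass to all $T+1$ outcomes. Then $\eta_{(s,t]}=P(Y^t=1)/P(Y^s=1)$ does not increase when the interval grows, so the Bayes rule $\sign(2\eta-1)$ lies in $\mathcal C$. Hence $\min_{\phi'\in\mathcal C}\E_P\{l(\phi',\bm Y)-l(\phi,\bm Y)\}\le0$. By continuity this holds for every $P$. The expression is affine in $\phi'$ and in $P$, so the minimax theorem gives one $\phi'\in\mathcal C$ with $l(\phi',\bm Y)\le l(\phi,\bm Y)$ for all outcomes.

Doing this in each cell gives $\cR(\phi')\le\cR(\phi)$. Taking signs preserves monotonicity, and $|\sign\phi'_z-\bar\phi_z|\le2|\phi'_z-\bar\phi_z|$. The claim follows from \eqref{eq:regret}. \EOP

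\head{Proof of Lemma~\ref{lem:layer}.} This is the greedy coloring of an interval graph. Process the intervals $I=(s,t]$ in increasing order of $s$. Assign to $I$ a finite union of half-open segments $E_I\subset[0,W_*)$, of total length $w_I$, that avoids $E_{I'}$ for every earlier $I'$ meeting $I$. There is enough room, because $I$ and all these $I'$ contain the stage $s+1$ and so have total weight at most $W_*$.

For $u\in[0,W_*)$, the intervals in $M(u)=\{I:u\in E_I\}$ are pairwise disjoint. Split $M(u)$ into $\lceil|M(u)|/\tau\rceil$ layers of size at most $\tau$, in a way that depends only on $M(u)$. Let $\beta_M$ be the length of the set of $u$ at which $M$ occurs, and keep the layers with $\beta_M>0$. Then $\sum_{M\ni I}\beta_M=w_I$, and
\[
\sum_M\beta_M\le\int_0^{W_*}\big(1+|M(u)|/\tau\big)\,du=W_*+W/\tau\le2W_* .
\]
\EOP

\head{Standard facts.} Let $D\ge(\Lambda+T_w)K$ and $d=20D$. On $\mathcal Z_M$, each $f_z$ is a polynomial of degree at most three in $\bm A$, $\bm B$ and the vectors $\sum_{r\in I}\bm q_r$, $I\in M$. The number of these variables is $p=(\Lambda+|M|)K\le2D$. By the theorem of \citet{warren}, in the form given by \citet{gj}, any $v\ge p$ such polynomials have at most $(24\ee v/p)^p$ sign vectors. For $v=10p$ this is less than $2^v$. Hence the family of disagreement sets
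\[
\cS_M=\{S_M(f):f\in\cF\},\qquad S_M(f)=\{z\in\mathcal Z_M:\sign f_z\ne\bar\phi_z\},
\]
has VC dimension at most $d$. Every family of sets of VC dimension at most $d$ has the following two properties.
\begin{itemize}
\item[(F1)] It has at most $(\ee+\ee v/d)^d$ traces on any $v$ points (Sauer's lemma).
\item[(F2)] For a measure $\rho$ of total mass $a$ and any $r>0$, it contains an $r$-net for the distance $\rho(S\triangle S')$ with log-cardinality at most $CD\log(\ee+a/r)$ \citep{haussler}.
\end{itemize}
Write $\|Z\|=(\E Z_+^D)^{1/D}$, which is subadditive. For $\theta>0$ and $H\ge0$,
\begin{equation}\label{eq:mgf}
\E\ee^{\theta Z}\le\ee^H\quad\Longrightarrow\quad\|Z\|\le C(H+D)/\theta,
\end{equation}
because $\Pb\{\theta Z>H+u\}\le\ee^{-u}$. For a maximum of finitely many variables, we apply this after summing their exponential moments. Three auxiliary results, Lemmas~\ref{lem:exp}--\ref{lem:chain}, are stated and proved at the end.

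\head{Proof of Theorem~\ref{thm:upper}.} Points with $\rho_z=0$ are almost surely not visited, carry no regret, and come last in their cell and layer. We discard them.

Fix a layer $M$. For $S\subset\mathcal Z_M$, let $S_\omega$ be its part in cell $\omega$, and define
\[
O(S)=\sum_{z\in S}O_z,\quad \rho(S)=\sum_{z\in S}\rho_z,\quad X(S)=\sum_{z\in S}O_zY_z\bar\phi_z,\quad R(S)=\E X(S)=\sum_{z\in S}\rho_z\gamma_z .
\]
Put $\G=R-X$. If $z$ precedes $z'$ in the same cell and layer, then their intervals are disjoint, and so
\begin{equation}\label{eq:order}
O_{z'}\le O_z\ind(Y_z=1),\qquad \rho_{z'}\le\eta_z\rho_z .
\end{equation}
Let $\zeta=31/32$. Call $z$ \emph{risky} if $\eta_z\le\zeta$ and \emph{safe} otherwise, and let $\cL$ be the set of risky points. By \eqref{eq:order}, any risky points $z_1,z_2,\dots$ of one cell, listed in stage order, satisfy
\begin{equation}\label{eq:geom}
\rho_{z_i}\le\zeta^{i-1}\rho_{z_1}\le\zeta^{i-1}\pi_\omega .
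\end{equation}
In particular, $\rho(\cL)\le32N$ whatever the size of the layer. At safe points $\bar\phi_z=1$. Let $S^{[k]}$ consist of the first $k$ safe points of $S$ in each cell, or of all of them in a cell that has fewer.

\pstep{Step 1: regret of the capped rule.} We claim that, with $S=S_M(\hat f)$,
\begin{equation}\label{eq:cap}
R_M(\phi^M)\le R(S\cap\cL)+33\rho(S^{[k]})+32D .
\end{equation}
Consider first the points at which $\phi^M\ne\bar\phi$ and the cap changed nothing. They lie in $S$. A safe one is among the first $k$ negative predictions of its cell. Since all safe points of $S$ are predicted negative, it lies in $S^{[k]}$. These points therefore contribute at most $R(S\cap\cL)+\rho(S^{[k]})$.

The remaining errors are changed points with $\bar\phi_z=-1$. They are risky, so by \eqref{eq:geom} those in cell $\omega$ contribute at most $32\rho_{z^*}$, where $z^*$ is the first of them. The point $z^*$ is preceded by $k$ retained negative predictions. If one of these is safe, then it lies in $S^{[k]}$ and $\rho_{z^*}\le\rho(S^{[k]}_\omega)$. Otherwise $\rho_{z^*}\le\zeta^k\pi_\omega$. Changes occur only if $k<\tau$, in which case $k\ge32\log x$ and $N\zeta^k\le D$. Summing over the cells proves \eqref{eq:cap}.

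\pstep{Step 2: safe points.} For $S\in\cS_M$, let $F(S)=\sum_{z\in S^{[k+1]}}O_z\ind(Y_z=-1)$. Then
\begin{equation}\label{eq:safe0}
X(S\setminus\cL)\ge O(S^{[k]})-2F(S).
\end{equation}
To check this in one cell, suppose that $i$ points of $S\setminus\cL$ are visited there. By \eqref{eq:order} they are the first $i$, and only the last can have a negative label. If it does not, the left side is $i\ge\min(i,k)$. If it does, the left side is $i-2$. In that case either $i\le k+1$ and the negative label is counted in $F$, or $i-2\ge k$.

Next, $\E F(S)\le\rho(S^{[k+1]})/32\le\rho(S^{[k]})/16$. Both $O(S^{[k]})$ and $F(S)$ are sums over cells of $[0,k]$-valued functions determined by $S_\omega$. By (F1) and Lemma~\ref{lem:ghost}, uniformly over $S\in\cS_M$,
\[
O(S^{[k]})\ge\tfrac12\rho(S^{[k]})-Z_1,\qquad F(S)\le\tfrac18\rho(S^{[k]})+Z_2,
\]
where $\|Z_1\|+\|Z_2\|\le CkD\log(\ee x\tau)$. With \eqref{eq:safe0} this gives
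\begin{equation}\label{eq:safe}
\|U_M\|\le CkD\log(\ee x\tau),\qquad\text{where } U_M=\max_{S\in\cS_M}\big\{\tfrac14\rho(S^{[k]})-X(S\setminus\cL)\big\}.
\end{equation}

\pstep{Step 3: risky points, reduction to a net.} Let $\cS'=\{S\cap\cL:S\in\cS_M\}$ and
\[
U'_M=\max_{S\in\cS'}\big\{\tfrac12R(S)-X(S)\big\}.
\]
By (F2), $\cS'$ contains a $D$-net $\cN$ with $\log|\cN|\le CD\log(\ee x)$. If $S,S'\in\cS'$ and $\rho(S\triangle S')\le D$, then $|R(S)-R(S')|\le D$ and
\[
|X(S)-X(S')|\le\sum_\omega\min\{k,O((S\triangle S')_\omega)\}+\sum_\omega\{O(\cL_\omega)-k\}_+ .
\]
The first sum has mean at most $D$. We control it uniformly by Lemma~\ref{lem:ghost}, applied to the family indexed by the pairs $(S,S')$. The second sum is controlled by Lemma~\ref{lem:exp}(ii). Since $\tfrac12R-X=\G-\tfrac12R$, we obtain
\begin{equation}\label{eq:net}
U'_M\le U''_M+Z_3,\qquad U''_M=\max_{S\in\cN}\big\{\G(S)-\tfrac12R(S)\big\},\qquad\|Z_3\|\le CkD\log(\ee x\tau).
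\end{equation}

\pstep{Step 4: risky points, noise levels.} We show that
\begin{equation}\label{eq:risky}
\sum_M\beta_M\|U''_M\|\le C\,nm\,\Psi(D)+CW_*D\log(\ee x).
\end{equation}
If $\kappa=\infty$, then $R(S)\ge h_0\rho(S)$. So \eqref{eq:risky} follows from Lemma~\ref{lem:chain} with $\cB=\cL$ and $h=h_0$, together with $\rho(\cL)\le32N$ and $\sum_M\beta_M\le2W_*$.

Let $\kappa<\infty$, and put $h_*=h_0y^{-1/(\kappa+2)}$. Then
\begin{equation}\label{eq:hstar}
N(h_*/h_0)^\kappa=D/h_*^2,\qquad 1\le x\le h_*^{-(\kappa+2)},\qquad nm\,\Psi(D)=W_*D/h_* .
\end{equation}
Partition the risky points of layer $M$ into the sets
\[
\cB^M_0=\{z\in\cL:\gamma_z<h_*\},\qquad
\cB^M_l=\{z\in\cL:2^{l-1}h_*\le\gamma_z<2^lh_*\},\quad 1\le l\le1+\log_2(1/h_*).
\]
For each $l\ge0$,
\begin{equation}\label{eq:bands}
\sum_M\beta_M\rho(\cB^M_l)\le64W_*N(2^lh_*/h_0)^\kappa=64\cdot2^{l\kappa}W_*D/h_*^2 .
\end{equation}
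This follows from Assumption L if $2^lh_*\le h_0$, and from $\rho(\cL)\le32N$ otherwise.

Put $a_l=2^{l-1}h_*\le1$. Since $\gamma_z\ge a_l$ on $\cB^M_l$ for $l\ge1$,
\[
U''_M\le h_*\rho(\cB^M_0)+\sum_{l\ge0}\max_{S\in\cN}\Big\{\G(S\cap\cB^M_l)-\frac{a_l}2\rho(S\cap\cB^M_l)\Big\}.
\]
We apply Lemma~\ref{lem:chain} to each maximum. By concavity of the logarithm, $\sum_M\beta_M\le2W_*$ and \eqref{eq:bands},
\[
\sum_M\beta_M\log\{\ee+a_l^2\rho(\cB^M_l)/D\}\le2W_*\log\{\ee+8\cdot2^{l(\kappa+2)}\}\le CW_*(l+1).
\]
Consequently,
\[
\sum_M\beta_M\|U''_M\|\le\frac{CW_*D}{h_*}\Big\{1+\sum_{l\ge0}(l+1)2^{-l}\Big\}+CW_*D\log(\ee x)\log(\ee/h_*).
\]
By \eqref{eq:hstar}, $\log(\ee x)\log(\ee/h_*)\le C\log^2(\ee/h_*)\le C/h_*$. This proves \eqref{eq:risky}.

\pstep{Step 5: summing the layers.} By \eqref{eq:cap} and the definitions of $U_M$ and $U'_M$,
\[
R_M(\phi^M)\le132\{X(S_M(\hat f))+U_M+U'_M\}+32D .
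\]
By Lemma~\ref{lem:layer} and \eqref{eq:erm}, $\sum_M\beta_MX(S_M(\hat f))=nm\{\hat e(\hat f)-\hat e(\bar f)\}\le nm\,\delta$. Lemma~\ref{lem:mono} and \eqref{eq:mix} now give
\[
nm\,\cR(\hat\phi)\le264\Big\{nm\,\delta+\sum_M\beta_M(U_M+U'_M)\Big\}+128W_*D .
\]
By subadditivity and \eqref{eq:safe}--\eqref{eq:risky}, $\|\cR(\hat\phi)\|$ is bounded by the right side of \eqref{eq:main}. Both assertions follow, since $\E Z\le\|Z\|$ and $\Pb(Z>\ee\|Z\|)\le\ee^{-D}$. \EOP

\head{Proof of Theorem~\ref{thm:ew}.} Fix a layer $M$, and let $\mathcal H$ be the set of restrictions of the rules $\sign f$, $f\in\cF$, to $\Omega\times M$. Put $p_z=|\phi^M_z-\bar\phi_z|/2$. This is the fraction of the weight at $z$ carried by patterns that disagree with $\bar\phi_z$. By construction, $p_z$ does not depend on the data of the cell containing $z$.

Suppose that $z=(\omega,I)$ is visited. Then $\omega\in\Omega$, and by \eqref{eq:order} the earlier points of this cell are visited and have label $+1$. So the patterns used at $z$ are exactly those in $\mathcal H$, and $m_z(\varphi)$ is the number of errors of $\varphi$ at all visited points before $z$.

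Along the visited points, follow the total weight of $\mathcal H$ divided by the weight of $\bar\phi$. This ratio starts at $|\mathcal H|$ and is never less than one. At $z$ it is multiplied by $1-p_z(1-\ee^{-\theta Y_z\bar\phi_z})$. Since $\log(1-u)\le-u$,
\[
\sum_{z\in\mathcal Z_M}p_zO_z(1-\ee^{-\theta Y_z\bar\phi_z})\le\log|\mathcal H| .
\]
Because $\theta=h_0/2\le\gamma_z/2$,
\[
\E\{O_z(1-\ee^{-\theta Y_z\bar\phi_z})\}=\rho_z(1-\cosh\theta+\gamma_z\sinh\theta)\ge\rho_z(\gamma_z\theta-\theta^2)\ge\rho_z\gamma_zh_0/4 .
\]
Independence of the cells, (F1) and Jensen's inequality give
\[
\E R_M(\phi^M)\le\frac4{h_0}\E\log|\mathcal H|\le\frac{4d}{h_0}\log(\ee+\ee N\tau/d).
\]
The result follows from \eqref{eq:mix} and Lemmas~\ref{lem:mono} and~\ref{lem:layer}. \EOP

\head{Proof of Theorem~\ref{thm:lower}.} One construction serves all three parts.

\pstep{Step 1: stages and blocks.} Choose stages $r_1<\dots<r_G$ as follows, and put $r_{G+1}=T+1$. In (a), let $G=1$ and let $r_1$ attain the maximum defining $W_*$. In (b) and (c), let $G=G_w$ and take stages meeting intervals of total weight at least $W/2$. The intervals that contain a chosen stage are partitioned into the families
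\[
\mathcal I_g=\{(s,t]:s<r_g\le t<r_{g+1}\},\qquad 1\le g\le G.
\]
Let $K'=\lfloor(K-1)/2\rfloor\in[K/4,K/2]$. Let $n_0=\lfloor\Lambda/2\rfloor$ in (a) and (c), and $n_0=1$ in (b). In all three cases,
\begin{equation}\label{eq:count}
\frac{W_*D}{24}\le n_0K'\sum_g\sum_{I\in\mathcal I_g}w_I\le W_*D,\qquad n_0GK'\le D\,y^{\min(\kappa,1)/4}.
\end{equation}

A \emph{block} is a triple $(a,g,l)$ with $a\le n_0$, $g\le G$ and $l\le K'$. It consists of $Q$ sets of cells $(a,g,l,p)$, $p\le Q$, called \emph{atoms}. In (a) and (c), we obtain the atoms by dividing the users evenly according to $a$ and the items according to $(g,l,p)$. In (b), we divide the users according to $g$ and the items according to $(l,p)$. By the conditions on $n$ and $m$, each atom has at least $nm/(4n_0GK'Q)$ cells.

Each block has a hidden index $\sigma_{agl}\in\{1,\dots,Q\}$. In (a) and (b) these are independent and uniform. In (c) we set $\sigma_{agl}=\sigma_{a1l}$ for all $g$, with the $\sigma_{a1l}$ independent and uniform.

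\pstep{Step 2: the distributions.} Let $h=h_0y^{-1/(\kappa+2)}$ if $\kappa<\infty$, and $h=h_0$ otherwise. Thus $h\le h_0\le1/2$. Let $\nu=c'h^{-2}\log Q$ for a small absolute constant $c'$. Observe the cells of each atom with equal probabilities that sum to $\nu$, independently of the outcomes.

In atom $(a,g,l,p)$, stage $r_g$ is passed with probability $(1-h)/2$ if $p=\sigma_{agl}$, and with probability $(1+h)/2$ otherwise. All other stages before $r_{g+1}$ are passed surely once reached. If $g<G$, stage $r_{g+1}$ is never passed.

We have $D/h^2=Ny^{-\kappa/(\kappa+2)}$ for $\kappa<\infty$, and $D/h^2=N/y$ for $\kappa=\infty$. By \eqref{eq:count} and the choice of $Q$, the expected number of observed cells satisfies $n_0GK'Q\nu\le N/4$ if $c'$ is small. As $N\le nm$, the observation probabilities are at most one.

A point with $\rho_z>0$ in block $(a,g,l)$ has $\gamma_z=h$ if its interval is in $\mathcal I_g$, and $\gamma_z=1$ otherwise. This gives Assumption L for $\kappa=\infty$. For $\kappa<\infty$, the assumption holds because, by \eqref{eq:count},
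\[
\sum_zw_z\rho_z\ind(\gamma_z=h)\le W_*DQ\nu=(4c'\log4)\,W_*N(h/h_0)^\kappa .
\]

\pstep{Step 3: $\cF$ contains a Bayes function.} Let $\bm c_1,\dots,\bm c_Q\in\mathbb R^2_+$ be distinct unit vectors with angles in $[0,\pi/3]$. Put $\bm c'_p=(1+\varepsilon)\bm c_p$, with $\varepsilon>0$ so small that $\langle\bm c'_\sigma,\bm c_p\rangle\in[1/2,1)$ for $p\ne\sigma$. For $p=\sigma$ this inner product exceeds one. Divide $2K'$ latent coordinates into $K'$ slots of two, and let $\Gamma>1$. Set $\bm q_r=\bm 0$ at the stages that were not chosen.
\begin{itemize}
\item In (a) and (c), a user of group $a$ has $\bm c'_{\sigma_{a1l}}$ in each slot $l$. An item of group $(g,l,p)$ has $\Gamma^{-g}\bm c_p$ in slot $l$ and zeros elsewhere. We set $\bm q_{r_g}=\Gamma^g\bm 1$.
\item In (b), a user of group $g$ has the vector $\Gamma^{-g}\bm 1$. An item of group $(l,p)$ has $\bm c_p$ in slot $l$ and zeros elsewhere. The vector $\bm q_{r_g}$ has $\Gamma^g\bm c'_{\sigma_{1gl}}$ in each slot $l$.
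\end{itemize}
Call these user and item vectors $\bm a_i$ and $\bm b_j$. In atom $(a,g,l,p)$,
\begin{equation}\label{eq:score}
1-\sum_{r\in I}\langle\bm a_i\circ\bm b_j,\bm q_r\rangle=1-\sum_{g':\,r_{g'}\in I}\Gamma^{g'-g}\langle\bm c'_{\sigma_{ag'l}},\bm c_p\rangle .
\end{equation}
For large $\Gamma$, each term with $g'>g$ exceeds one, while the terms with $g'<g$ have an arbitrarily small sum. So \eqref{eq:score} is negative if $I$ contains some $r_{g'}$ with $g'>g$, or if $I\in\mathcal I_g$ and $p=\sigma_{agl}$. It is positive otherwise. These are the Bayes signs wherever $\rho_z>0$.

Now multiply $\bm a_i$ by $\varepsilon'$ and $\bm q_r$ by $1/\varepsilon'$. Append a coordinate that is $1$ for all users and items and $0$ for all stages, and set any remaining coordinate to zero. The score \eqref{eq:model} then equals \eqref{eq:score} plus $\varepsilon'\langle\bm a_i,\bm b_j\rangle$, and it has the same signs for small $\varepsilon'>0$.

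As item covariates take $(1,\bm b_j)$, of dimension at most $K$. As user covariates take the one-hot code of $a$ in (a) and (c), and $(1,\Gamma^{-g})$ in (b). There are at most $\Lambda$ features, and they do not depend on the hidden indices. The latent vectors are their images under nonnegative matrices. Hence all our instances belong to $\mathcal P$.

\pstep{Step 4: testing.} Fix a block $(a,g,l)$ and $I\in\mathcal I_g$, and write $\sigma=\sigma_{agl}$. Let $\hat s_p$ be the fraction of the cells of atom $p$ in which $\hat\phi$ predicts $-1$ for $I$, and let $\hat\sigma$ maximize $\hat s_p$. The contribution of this block and interval to $nm\,\cR(\hat\phi)$ is
\[
w_I\nu h\Big(1-\hat s_\sigma+\sum_{p\ne\sigma}\hat s_p\Big)\ge w_I\nu h\,\ind(\hat\sigma\ne\sigma).
\]
Condition on the other independent hidden indices. In (a) and (b), changing $\sigma$ affects two atoms. Each contributes $\nu h\log\{(1+h)/(1-h)\}\le3\nu h^2$ to the Kullback--Leibler divergence between the two laws of the data.

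In (c), the index $\sigma$ is shared by the blocks $(a,g',l)$, $g'\le G$. However, for $I=(s,t]$ the estimator sees only $(\Delta,\Delta Y^s,\Delta Y^t)$. In block $(a,g',l)$, the label $Y^r$ is deterministic unless $r_{g'}\le r<r_{g'+1}$. So at most two blocks, and hence at most four atoms, contribute to the divergence.

In every case the divergence is at most $12\nu h^2=12c'\log Q$. For $c'\le1/48$, Fano's inequality gives
\[
\Pb(\hat\sigma\ne\sigma)\ge1-12c'-\frac{\log2}{\log Q}\ge\frac14 .
\]
Sum over blocks and intervals and use \eqref{eq:count}. The regret averaged over the hidden indices is at least $c'W_*D\log Q/(96\,nm\,h)$, which is at least $c\Psi(D)$. \EOP

\head{Proof of Corollary~\ref{cor}.} Put $D'=K\max(\Lambda,T_w)\in[D/2,D]$. Since $\Psi(D)/D$ is nonincreasing, $\Psi(D')\ge\Psi(D)/2$. The lower bound thus follows from Theorem~\ref{thm:lower}.

For the upper bound, use Theorem~\ref{thm:upper} with $\delta=0$ and $k=\lceil32\log(\ee x)\rceil$. If $\kappa<\infty$, either condition on $x=N/D$ gives
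\[
k\log(\ee x\tau)\le Cx^{1/(\kappa+3)}\log^2(\ee x)\le Cx^{1/(\kappa+2)}\le C/h_* .
\]
By \eqref{eq:hstar}, the second term of \eqref{eq:main} is then at most $C\Psi(D)$.

If $\kappa=\infty$, then $x\ge T_w$ and $\log(\ee x\tau)\le C\log(\ee x)$. For $h_0\le x^{-1/4}$ we have $k\log(\ee x\tau)\le C/h_0$, and Theorem~\ref{thm:upper} suffices. For $h_0>x^{-1/4}$ we have $y\ge\sqrt x$, so $\log(\ee x\tau)\le C\log(\ee+y)$ and Theorem~\ref{thm:ew} suffices. \EOP

\head{Proof of Theorem~\ref{thm:same}.} The idea is to discretize only $\vartheta=(\bm A,\bm B)$ and to bound the stage parameters one interval at a time. Let $\hat\cE(f)=(nm)^{-1}\sum_\omega\{L_\omega(f)-L_\omega(\bar f)\}$. Truncation does not increase the loss and leaves it unchanged at $\bar f$. Hence $\hat\cE(\hat f)+\lambda J(\hat f)\le\epsilon^2/2$. Since $\hat\cE\ge-B$,
\[
J(\hat f)\le J_0:=\bar J(1+2B/\epsilon^2)\le C\bar J\sqrt{nm}.
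\]
When $\vartheta$ and $\bm q$ have squared norms at most $J_0$, each $f_z$ is Lipschitz in $\vartheta$, with a constant polynomial in $J_0,\Lambda,T$ and $K$. So there is a fixed set $\Theta$ of nonnegative parameters, with $\log|\Theta|\le C\Lambda K\ell$, such that rounding $\vartheta$ to $\Theta$ changes each $f_z$ by at most $\epsilon^2/16$. As $W=1$, it changes $\cE$ and $\hat\cE$ by at most the same amount.

Suppose that $\cE(\hat f)>\epsilon^2$. The rounded function $f$ then has $\cE(f)\ge15\epsilon^2/16$ and $\hat\cE(f)\le9\epsilon^2/16\le\frac35\cE(f)$. Choose $r=2^i\epsilon^2\le2B$, with $i\ge0$, such that $r/2<\cE(f)\le r$. Then, for some $\vartheta\in\Theta$,
\[
Z_{\vartheta,r}:=\sup\big\{\cE(f)-\hat\cE(f):f=f_{\vartheta,\bm q}\in\cF,\ \cE(f)\le r\big\}\ge r/5 .
\]

Fix $\vartheta$ and $r$ for which this index set is nonempty. For each $I$, the score is linear in the $K$-vector $\bm1-\sum_{t\in I}\bm q_t$, and the truncated loss is a monotone function of the margin. These losses therefore form a VC-subgraph class of index $O(K)$ with envelope $B$. By symmetrization and the entropy integral \citep[Sections 2.2, 2.3 and 2.6]{vw}, the expected supremum of the centered average over this class is at most $CB\sqrt{K/(nm)}$. Averaging over $I$ with the weights $w_I$ gives $\E Z_{\vartheta,r}\le CB\sqrt{K/(nm)}\le r/20$.

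We use the following consequence of \citet[Theorem 1.1]{kr}. If $Z$ is a countable supremum of sums of independent centered variables bounded by $b$, and each sum has variance at most $v$, then $\Pb(Z\ge2\E Z+u)\le\exp\{-c\min(u^2/v,u/b)\}$. Our supremum may be taken countable by continuity. Apply the inequality to $nmZ_{\vartheta,r}$, with $b=2B$, $u=nmr/10$ and, by Assumption B, $v=c_2nmr^\mu$. Since $r\le2B$,
\[
\Pb(Z_{\vartheta,r}\ge r/5)\le\exp(-c\,nm\,r^{2-\mu_1}).
\]
Sum over $\vartheta\in\Theta$ and $i\ge0$. The factor $|\Theta|$ is absorbed, because $nm\,\epsilon^{2(2-\mu_1)}$ is at least a large multiple of $\Lambda K\ell$. This bounds $\Pb\{\cE(\hat f)>\epsilon^2\}$ as required, and Assumption A completes the proof. \EOP

\medskip
The remaining lemmas use the hypotheses of Theorem~\ref{thm:upper} and the notation of its proof, for a fixed layer.

\begin{lemma}[Exponential moments on risky points]\label{lem:exp}
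(i) There is an absolute constant $C_0\ge32$ with the following property. If $S\subset\cL$ and $Z=\sum_{z\in S}s_zO_zY_z$ with fixed signs $s_z$, then $\E\ee^{\theta(Z-\E Z)}\le\exp\{C_0\theta^2\rho(S)\}$ for $|\theta|\le1/64$.

(ii) $\big\|\sum_\omega\{O(\cL_\omega)-k\}_+\big\|\le CD$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:exp}.} (i) The contribution $Z_\omega$ of a cell satisfies $|Z_\omega|\le O(S_\omega)$. By \eqref{eq:order} and \eqref{eq:geom}, $\Pb\{O(S_\omega)\ge i\}\le\zeta^{i-1}\rho(S_\omega)$ for $i\ge1$. Since $\zeta\ee^{1/64}<1$,
\[
\E\ee^{\theta Z_\omega}\le1+\theta\E Z_\omega+\frac{\theta^2}2\sum_{i\ge1}i^2\ee^{i/64}\zeta^{i-1}\rho(S_\omega)\le\exp\{\theta\E Z_\omega+C_0\theta^2\rho(S_\omega)\}.
\]
Multiply over the independent cells.

(ii) The sum vanishes if $k\ge\tau$. Otherwise $N\zeta^k\le D$, and $\Pb\{O(\cL_\omega)\ge k+i\}\le\pi_\omega\zeta^{k+i-1}$. So the exponential moment of the sum at $1/64$ is at most $\prod_\omega(1+C\pi_\omega\zeta^k)\le\ee^{CD}$. Apply \eqref{eq:mgf}. \EOP

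\begin{lemma}[Uniform comparison of bounded counts]\label{lem:ghost}
Let $\mathcal G$ be a finite family of arrays $g=(g_\omega)$, where $g_\omega$ is a $[0,k]$-valued function of the data in cell $\omega$ that vanishes when $\Delta_\omega=0$. Suppose that $\mathcal G$ has at most $(\ee+\ee v\tau/d)^{2d}$ restrictions to any $v$ cells. Then, with $\Sigma_g=\sum_\omega g_\omega$,
\[
\Big\|\max_g(\Sigma_g-2\E\Sigma_g)\Big\|+\Big\|\max_g(\E\Sigma_g-2\Sigma_g)\Big\|\le CkD\log(\ee x\tau).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:ghost}.} Let primes refer to an independent copy of the data, and let $\theta=4/(9k)$. By Jensen's inequality, the exponential moment at $\theta$ of either maximum is at most $\E\max_g\exp\{\theta(\Sigma_g-2\Sigma'_g)\}$. Exchange the two samples in each cell according to independent random signs $\varepsilon_\omega$. This shows that the last expectation equals
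\[
\E\max_g\exp\Big\{\frac{3\theta}2\sum_\omega\varepsilon_\omega(g_\omega-g'_\omega)-\frac\theta2\sum_\omega(g_\omega+g'_\omega)\Big\}.
\]
Given both samples, each exponential has mean at most one, because $(g_\omega-g'_\omega)^2\le k(g_\omega+g'_\omega)$ and $9k\theta^2/8=\theta/2$.

Only the $v$ cells observed in at least one sample matter. The number $v$ is a sum of independent Bernoulli variables with $\E v\le2N$. Since $x\ge1$, the expectation is at most
\[
\E(\ee+\ee v\tau/d)^{2d}\le(\ee x\tau)^{2d}\,\E\ee^{2v/x}\le(\ee x\tau)^{2d}\exp\{2N(\ee^{2/x}-1)\}\le(\ee x\tau)^{2d}\ee^{13D}.
\]
Apply \eqref{eq:mgf}. \EOP

\begin{lemma}[Chaining at one noise level]\label{lem:chain}
For every $\cB\subset\cL$ and $0<h\le1$,
\[
\Big\|\max_{S\in\cN}\Big\{\G(S\cap\cB)-\frac h2\rho(S\cap\cB)\Big\}\Big\|\le\frac{CD}h\log\Big\{\ee+\frac{h^2\rho(\cB)}D\Big\}+CD\log(\ee x).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:chain}.} Put $\mathcal T=\{S\cap\cB:S\in\cN\}$ and $L=\log\{\ee+h^2\rho(\cB)/D\}$. Let $i_1=\lfloor\log_2(1/h)\rfloor$, and let $r_i=4^{-i}D/h^2$ for $0\le i\le i_1$. By (F2), $\mathcal T$ contains an $r_i$-net of log-cardinality at most $CD(L+i)$. For $S\in\mathcal T$, let $S_i$ be a nearest member of this net. Then
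\[
\G(S)-\frac h2\rho(S)\le\frac D{2h}+\Big\{\G(S_0)-\frac h2\rho(S_0)\Big\}+\sum_{i=1}^{i_1}\{\G(S_i)-\G(S_{i-1})\}+\{\G(S)-\G(S_{i_1})\}.
\]
We bound the norm of the maximum of each term in braces by Lemma~\ref{lem:exp}(i) and \eqref{eq:mgf}.

For the first term take $\theta=h/(2C_0)$. Each exponential moment is at most one, which gives the bound $CDL/h$.

For the $i$th term of the sum, $\rho(S_i\triangle S_{i-1})\le5r_i$. With $\theta=2^ih/64\le1/64$, each exponential moment is at most $\ee^{CD}$. This gives the bound $CD(L+i)2^{-i}/h$, and these bounds sum to at most $CDL/h$.

For the last term, $\rho(S\triangle S_{i_1})\le4D$ and $\log|\mathcal T|\le CD\log(\ee x)$. With $\theta=1/64$ we obtain the bound $CD\log(\ee x)$. Adding the bounds proves the lemma. \EOP

\end{document}
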